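\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Lower bounds on the number of measurements for uniqueness in weighted norm minimization over all prior supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a prior support $T$ and a weight $w\in[0,1]$, the weighted norm minimization problem is
$$
\min\; w\|x_T\|_p+\|x_{T^c}\|_p \ \text{ subject to } y=Ax,\qquad p=0,1.
$$
Uniqueness conditions of restricted isometry type apply at once to every $T$ of size $k$ and every signal with at most $u$ nonzero entries outside $T$. For $u\le k$, we ask how many rows beyond $k$ a real $m\times n$ matrix needs for such a guarantee. The answer for $p=0$ is $2u+\lfloor wk\rfloor$. For $p=1$, we prove that every matrix with $n\ge m+2$ needs at least a constant times $\sqrt{k(u+wk)}$ extra rows, provided $u+wk\ge1$. We find the optimal order for every $w$ when $u\ge1$ and $2\le n-m\le c\,k^{2/3}u^{1/3}/\log^{4/3}(ek)$. For $w=0$, $n=m+2$ and $1\le u=o(k)$, the optimum is $(2/\sqrt{\pi}+o(1))\sqrt{uk}$, and an explicit banded matrix attains it. For $n\ge2m$ and $u\ge1$, we obtain a lower bound of order $k^{3/4}u^{1/4}/\sqrt{\log(ek/u)}$, without a matching construction.
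\end{abstract}

\section{Introduction}
Compressed Sensing (CS) deals with the recovery of a sparse vector $x\in\R^n$ from $m<n$ measurements $y=Ax$. Often a set $T$ of $k$ indices is known to contain all but a small number $u$ of the nonzero positions of $x$. This information can be used by giving the entries in $T$ a reduced weight $w$ in the objective \cite{VL,FMSY}. Najiya, Sonkar and Sastry \cite{NSS} have given sufficient conditions for the uniqueness of solution of both the weighted 0-norm and the weighted 1-norm problems, for all $w\in[0,1]$. Their 0-norm condition can be met with $k+2u+\lceil wk\rceil$ rows, whereas their 1-norm condition involves sets of $3(k+u)$ columns. This suggests a question: can a better 1-norm condition be met with about as few rows as the 0-norm condition?

Since $k$ rows are spent on the entries in $T$ in any case, the quantity to study is the \emph{surplus} $m-k$. Earlier work says little about it. The results in \cite{CL1,CL2,GCN} improve the constants in conditions of restricted isometry type, and do not bound the number of rows from below. Mansour and Saab \cite{MS} have characterized weighted 1-norm recovery by a null space property, and have given sufficient numbers of Gaussian measurements. They also note that $k$ rows, and order $u\log(n/u)$ rows, are necessary. The closest result known to us is that of McMullen and Shephard \cite{McS} for the standard 1-norm, recalled in section II. We know of no earlier lower bound on the surplus for $w=0$ that exceeds order $u\log(en/u)$.

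The present work answers the question in the negative when $u/k$ and $w$ are small, $u+wk\ge1$ and $n\ge m+2$. Our lower bounds hold for every real matrix, so they limit every condition that does not depend on the location of $T$. As an illustration, let $w=0$ and suppose that only one index is missing from $T$. The 0-norm problem then needs a surplus of $2$. The 1-norm problem needs a surplus of
\begin{itemize}
\item exactly $2$, if $n=m+1$;
\item $(2/\sqrt\pi+o(1))\sqrt k$, if $n=m+2$;
\item order $k^{1/2}d^{1/4}$, if $n=m+d$ with $2\le d\le c\,k^{2/3}/\log^{4/3}(ek)$;
\item at least $k^{3/4}/(24\sqrt{\log(ek)})$, if $n\ge 2m$.
\end{itemize}

Sections II and III collect the background and formulate the problem. Section IV settles the 0-norm case, which serves as the benchmark. Section V contains the main results, Theorems \ref{order}, \ref{sharp} and \ref{large}, and section VI states what remains open.

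\section{Compressed sensing}
All vectors and matrices are real. We write $[n]=\{1,\dots,n\}$, and $\|x\|_0$ for the number of nonzero entries of $x$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $A_T$ consists of the columns of $A$ indexed by $T$. Logarithms are natural. The letters $c,C$, with or without subscripts, denote positive absolute constants, and those without subscripts may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

The standard recovery problems are
$$
(P_p)\qquad \min\|x\|_p\ \text{ subject to } y=Ax,\qquad p=0,1.
$$
Their analysis commonly uses two constants from \cite{CT}. The restricted isometry constant $\delta_s$ is the maximum of $|\|Ax\|_2^2-1|$ over $s$-sparse unit vectors $x$. The restricted orthogonality constant $\theta_{s,\tilde s}$ is the maximum of $|\ip{Ax}{A\tilde x}|$ over disjointly supported unit vectors that are $s$-sparse and $\tilde s$-sparse respectively.

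For $P_0$, a suitable matrix with $2s$ rows recovers all $s$-sparse vectors, whatever $n$ is. Recovery by $P_1$ is equivalent to neighborliness of a centrally symmetric polytope \cite{Don}. In the language of recovery, the theorem of McMullen and Shephard reads as follows.

\begin{theorem}[McMullen and Shephard \cite{McS}]\label{mcs}
Let $m\ge2$. The largest $s$ for which some $m\times n$ matrix recovers every $s$-sparse vector as the unique solution of $P_1$ is $\lfloor m/2\rfloor$ if $n=m+1$, and $\lfloor (m+1)/3\rfloor$ if $n=m+2$. \qed
\end{theorem}

For general $n$, Linial and Novik \cite{LN} have determined this number up to constant factors. Both papers describe the null space by $n$ vectors in $\R^{n-m}$, and we do the same. We also need the following two results.

\begin{lemma}[Forster \cite{For}]\label{forster}
Let $n\ge d$, and suppose that any $d$ of the vectors $v_1,\dots,v_n\in\R^d$ are linearly independent. Then there is an invertible matrix $M$ such that the unit vectors $b_i=Mv_i/\|Mv_i\|_2$ satisfy $\sum_i b_ib_i'=(n/d)I$. \qed
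\end{lemma}

\begin{lemma}[John; Blaschke and Santal\'o; see \cite{Sch}]\label{convex}
Let $F$ be a norm on $\R^2$. After a linear change of variable, $\|\xi\|_2\le F(\xi)\le\sqrt2\|\xi\|_2$ for all $\xi$. The product of the areas of the unit ball of $F$ and of its polar is at most $\pi^2$. \qed
\end{lemma}

Finally, for $0<\eta\le1$, the unit sphere of any norm on $\R^d$ has an $\eta$-net in that norm with at most $(3/\eta)^d$ points.

\section{Compressed sensing with partial support constraint}
For $T\subseteq[n]$ and $w\in[0,1]$, put $\|x\|_{p,w}=w\|x_T\|_p+\|x_{T^c}\|_p$ and consider
$$
(P_{p,w})\qquad \min\|x\|_{p,w}\ \text{ subject to } y=Ax,\qquad p=0,1.
$$
The choice $w=0$ gives the problems of \cite{VL}, and $w=1$ gives $P_p$.

\begin{theorem}[Najiya, Sonkar and Sastry \cite{NSS}]\label{nss}
Let $|T|=k$, and let $x$ have $t$ nonzero entries in $T$ and $u$ outside $T$. Put $y=Ax$.
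\begin{enumerate}
\item If $\delta_{k+2u+\lceil wt\rceil}<1$, then $x$ is the only solution of $P_{0,w}$.
\item If $\sqrt{\frac{kw^2+u}{k+u}}\,\theta_{k+u,k+u}+\delta_{k+u}+\theta_{k+u,2(k+u)}<1$, then $x$ is the only solution of $P_{1,w}$. \qed
\end{enumerate}
\end{theorem}

These hypotheses do not depend on where $T$ lies, which leads to the following definition. From now on,
$$
k\ge2,\qquad 0\le u\le k,\qquad 0\le w\le1.
$$
A matrix $A$ with $n\ge k+u$ columns has \emph{property $U_p$} if, for every $T\subseteq[n]$ with $|T|=k$, every $x$ with $\|x_{T^c}\|_0\le u$ is the unique solution of $P_{p,w}$ with $y=Ax$. For $d\ge1$, the \emph{least surplus} is
$$
\ell_p(d)=\min\{m-k:\ \text{some } m\times(m+d) \text{ matrix has } U_p\}.
$$
The dependence on $k,u,w$ is suppressed in this notation.

Under $U_p$, no nonzero null vector is $(k+u)$-sparse, since it would have the same measurements as $0$. Hence $m\ge k+u$. Deleting columns preserves $U_p$, as long as $k+u$ columns remain. Therefore $\ell_p(d)$ is nondecreasing in $d$, and \emph{every $m\times n$ matrix with $U_p$ and $n\ge m+d$ has $m\ge k+\ell_p(d)$}.

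Let $S_a(h)$ be the sum of the $a$ largest of the numbers $|h_i|$, and let $R_j(h)$ be the sum of the $j$ smallest. The next lemma is a form of the weighted null space property of \cite{MS}. We include its short proof.

\begin{lemma}\label{nsp}
Put $j=n-k-u$. The matrix $A$ has $U_1$ if and only if every nonzero $h\in\ker A$ satisfies
\begin{equation}\label{eq:nsp}
(1-w)S_u(h)+wS_{k+u}(h)<R_j(h).
\end{equation}
If $U_1$ fails, then it fails for a pair $(T,x)$ in which the support of $x$ contains $T$ and has exactly $k+u$ elements.
\end{lemma}
\noindent\textit{Proof}: Let $x$ be supported in $T\cup\Delta$, where $\Delta\subseteq T^c$ and $|\Delta|=u$. By the triangle inequality,
$$
\|x+h\|_{1,w}-\|x\|_{1,w}\ge\|h_{(T\cup\Delta)^c}\|_1-w\|h_{T\cup\Delta}\|_1-(1-w)\|h_\Delta\|_1,
$$
and the right side is positive under (\ref{eq:nsp}).

Conversely, let a nonzero null vector $h$ violate (\ref{eq:nsp}). Let $\Delta$ index its $u$ largest entries in modulus, and $T$ the next $k$. On $T\cup\Delta$, put $x_i=h_i$ if $h_i\ne0$ and $x_i=1$ otherwise. Put $x_i=0$ elsewhere. Then $A(x-h)=Ax$ and $\|x-h\|_{1,w}\le\|x\|_{1,w}$. \qed

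By the last assertion, the hypothesis of Theorem \ref{nss}(2) implies $U_1$. It also shows that our lower bounds apply even if $T$ is promised to contain no wrong index. Since $S_{k+u}\ge S_u$ and $\|h\|_1=S_{k+u}(h)+R_j(h)$, inequality (\ref{eq:nsp}) implies
\begin{equation}\label{eq:cons}
S_u(h)<R_j(h),\qquad w\|h\|_1<2R_j(h),\qquad u<j.
\end{equation}

\section{Measurements needed for weighted 0-norm problem}
The benchmark is elementary. The sufficiency part below is the argument of \cite{NSS}, and the same count occurs in Forney's generalized minimum distance decoding \cite{Forney}.

\begin{proposition}\label{zero}
A matrix has $U_0$ if and only if each of its nonzero null vectors has more than $r=k+2u+\lfloor wk\rfloor$ nonzero entries. Moreover,
$$
\ell_0(d)=\ell_1(1)=2u+\lfloor wk\rfloor\qquad\text{for all } d\ge1.
$$
\end{proposition}
\noindent\textit{Proof}: Suppose $\|x_{T^c}\|_0\le u$ and $\|\tilde x\|_{0,w}\le\|x\|_{0,w}$. Then $\|\tilde x_{T^c}\|_0\le u+\lfloor wk\rfloor$, so $\|x-\tilde x\|_0\le r$. This proves sufficiency.

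Conversely, let $h$ be a null vector with $1\le\|h\|_0\le r$. We have seen that $U_0$ fails if $\|h\|_0\le k+u$. Otherwise, choose disjoint sets $T,\Delta$ of sizes $k,u$ in the support of $h$, and put $x=h_{T\cup\Delta}$. Then $\|x-h\|_{0,w}\le u+\lfloor wk\rfloor\le\|x\|_{0,w}$, and $U_0$ fails again.

An $m\times n$ matrix with $n>m$ has a nonzero null vector with at most $m+1$ nonzero entries, and a Vandermonde matrix with distinct nodes has none with fewer. Hence $\ell_0(d)=r-k$.

For the 1-norm, let $n=m+1$, and let $\alpha$ be the $(k+u)$-th largest modulus of an entry of a nonzero null vector. The left side of (\ref{eq:nsp}) is at least $(u+wk)\alpha$, and the right side is at most $j\alpha$. Thus $j>u+wk$ is necessary. It is also sufficient when the null space is spanned by $(1,\dots,1)$. As $j=m+1-k-u$, this condition is equivalent to $m\ge r$. \qed

\begin{remark}
For $t=k$, the order in Theorem \ref{nss}(1) is therefore optimal, except that the ceiling may be replaced by the floor.
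\end{remark}

\section{Measurements needed for weighted 1-norm problem}
\subsection{The order of the least surplus}
The two problems separate once $d\ge2$. Define
$$
\Psi(d)=\sqrt{ud}+u\sqrt{\min\{d,\log(ek/u)\}},\qquad
\sigma(d)=\sqrt{k\,\big(wk+\Psi(d)\big)},
$$
with $\Psi(d)=0$ if $u=0$. For $d\le k$ we have $u\le\Psi(d)\le2k$, and so $u\le\sigma(d)\le\sqrt3\,k$.

We need two lemmas. The first makes many entries of a null vector small while one prescribed linear functional stays large.

\begin{lemma}\label{small}
There is a constant $c_1$ with the following property. Let $d\ge2$, let $b_1,\dots,b_n\in\R^d$ be unit vectors with $\sum_ib_ib_i'=(n/d)I$, and let $J\subseteq[n]$ have at least $11n/12$ elements. For every unit vector $\zeta$ and every integer $1\le j\le c_1n$, there is $\xi\in\R^d$ such that $\ip{\zeta}{\xi}=\sqrt d$ and
$$
|\ip{b_i}{\xi}|\le\frac{j}{c_1n}\qquad\text{for at least $j$ indices } i\in J.
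$$
\end{lemma}
\noindent\textit{Proof}: Put $\alpha_i=\ip{b_i}{\zeta}$. Since $\sum_i\alpha_i^2=n/d$, at most $2n/3$ indices have $d\alpha_i^2>3/2$. Hence $G=\{i\in J:d\alpha_i^2\le3/2\}$ has at least $n/4$ elements.

Let $\xi=\sqrt d\,\zeta+g$, where $g$ is a standard Gaussian vector in $\zeta^\perp$. Then $\ip{\zeta}{\xi}=\sqrt d$ for every outcome. For $i\in G$, the variable $\ip{b_i}{\xi}$ is normal, and its mean has modulus at most $\sqrt{3/2}$. Its variance $1-\alpha_i^2$ lies in $[1/4,1]$, because $d\ge2$. Its density on $[-1,1]$ is therefore at least an absolute constant, which we call $2c_1$.

Put $\epsilon=j/(c_1n)\le1$. The expected number of $i\in G$ with $|\ip{b_i}{\xi}|\le\epsilon$ is at least $(n/4)(2\epsilon)(2c_1)=j$. Some outcome has at least this many. \qed

The second lemma supplies the matching null space by standard net arguments.

\begin{lemma}\label{random}
There is a constant $C_1$ with the following property. Let $2\le d\le n$ and $1\le j\le n$, with $j\ge C_1d\log(en/j)$. Then there are $v_1,\dots,v_n\in\R^d$ such that $h(\xi)=(\ip{v_i}{\xi})_{i\in[n]}$ satisfies, for all unit vectors $\xi$ and all $a\in[n]$,
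\begin{equation}\label{eq:random}
S_a(h(\xi))\le C\Big(\sqrt{ad}+a\sqrt{\min\{d,\log(en/a)\}}\Big),
\qquad R_j(h(\xi))\ge\frac{j^2}{32n}.
\end{equation}
\end{lemma}
\noindent\textit{Proof}: Take the $v_i$ independent and uniform on the sphere of radius $\sqrt d$. For a unit vector $\xi$, the variable $X=\ip{v_i}{\xi}$ is symmetric, and its even moments are at most those of a standard normal variable. Thus $\mathbb{E}e^{\lambda X}\le e^{\lambda^2/2}$. Also $\mathbb{P}(|X|\le\epsilon)\le\epsilon$ for $0<\epsilon\le1$. Indeed, this probability is $\frac2\pi\arcsin(\epsilon/\sqrt2)$ for $d=2$, and the density of $X$ is at most $1/\sqrt{2\pi}$ for $d\ge3$.

The map $\xi\mapsto S_a(h(\xi))$ is a seminorm, so its maximum on the sphere is at most twice its maximum on a $\frac12$-net. The latter is the largest of at most $M_a=6^d(2en/a)^a$ signed sums of $a$ independent copies of $X$. Each sum exceeds $\sqrt{2a\log(4^aM_a)}$ with probability at most $4^{-a}/M_a$. Hence, with probability at least $2/3$,
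$$
S_a(h(\xi))\le C\big(\sqrt{ad}+a\sqrt{\log(en/a)}\big)
$$
for all $a$ and all unit $\xi$. Together with the trivial bound $S_a\le a\sqrt d$, this gives the first part of (\ref{eq:random}). The case $a=n$ gives $\|h(\xi)\|_1\le C_2n\|\xi\|_2$ for all $\xi$, where we may take $C_2\ge1$.

Now put $\epsilon=j/(16n)$ and $\eta=\epsilon j/(4C_2n)$. For a fixed unit vector $\xi$, the number of entries with $|h_i(\xi)|\le2\epsilon$ is binomial with mean at most $j/8$. By Chernoff's bound, it exceeds $j/4$ with probability at most $e^{-j/24}$. The probability that this happens somewhere on a fixed $\eta$-net is at most
$$
(192\,C_2n^2/j^2)^d\,e^{-j/24}\le1/2,
$$
provided $C_1$ is large. Fix an outcome for which it does not happen and the bounds on $S_a$ hold.

Given a unit vector $\xi$, take a net point $\tilde\xi$ within distance $\eta$. Then $\|h(\xi)-h(\tilde\xi)\|_1\le\epsilon j/4$, so at most $j/4$ entries differ by more than $\epsilon$. Hence at most $j/2$ entries of $h(\xi)$ have modulus at most $\epsilon$, and $R_j(h(\xi))\ge\epsilon j/2=j^2/(32n)$. \qed

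\begin{theorem}\label{order}
For $0\le u\le k$, $0\le w\le1$ and $2\le d\le k$,
\begin{equation}\label{eq:order}
c\,\sigma(d)-d\ \le\ \ell_1(d)\ \le\ C\big(\sigma(d)+d\log(ek/d)\big).
\end{equation}
\end{theorem}
\noindent\textit{Proof of the lower bound}: Let an $m\times n$ matrix $A$ with $n=m+d$ have $U_1$, and put $j=n-k-u$. Since $m-k=j+u-d$, it is enough to prove $j\ge c\sigma(d)$. Let $c_0\le\min\{c_1,1/12\}$ be a small constant. If $j>c_0n$, the claim follows from $\sigma(d)\le\sqrt3\,n$. In view of (\ref{eq:cons}), we may thus assume
$$
u<j\le c_0n.
$$

Parametrize a $d$-dimensional subspace of $\ker A$ by $h_i(\xi)=\ip{v_i}{\xi}$ with $\xi\in\R^d$. The strict inequality (\ref{eq:nsp}) holds for $\xi$ in the compact unit sphere, so it survives a small perturbation of the $v_i$. We may therefore suppose that any $d$ of them are independent. By Lemma \ref{forster} and a change of parameter,
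$$
h_i(\xi)=r_i\ip{b_i}{\xi},\qquad r_i>0,\qquad \|b_i\|_2=1,\qquad \sum_ib_ib_i'=(n/d)I.
$$
Scale the $r_i$ by a common factor so that the $\lceil n/12\rceil$-th largest is $1$. Then $H=\{i:r_i\ge1\}$ has at least $n/12$ elements, and $J=\{i:r_i\le1\}$ has at least $11n/12$. We shall find large entries in $H$ and small entries in $J$.

Consider any nonzero signed sum $z=\sum_{i\in E}\pm b_i$ with $E\subseteq H$. Lemma \ref{small}, applied with $\zeta=z/\|z\|_2$, gives a vector $\xi\ne0$ for which
$$
\sum_{i\in E}|h_i(\xi)|\ge\ip{z}{\xi}=\sqrt d\,\|z\|_2,\qquad R_j(h(\xi))\le\frac{j^2}{c_1n}.
$$
From (\ref{eq:cons}) we conclude that
\begin{equation}\label{eq:z}
w\sqrt d\,\|z\|_2\le\frac{2j^2}{c_1n}\ \ \text{ for every } E,
\qquad
\sqrt d\,\|z\|_2\le\frac{j^2}{c_1n}\ \ \text{ if } |E|=u.
\end{equation}
We make three choices of $z$, the last two only when $u\ge1$. Let $g$ be a standard Gaussian vector in $\R^d$, and put $\gamma=g/\|g\|_2$.
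\begin{enumerate}
\item We have $\mathbb{E}|\ip{b_i}{\gamma}|=\mathbb{E}|g_1|/\mathbb{E}\|g\|_2\ge\sqrt{2/(\pi d)}$. Take $E=H$, with the signs of the numbers $\ip{b_i}{\gamma}$. Since $\|z\|_2\ge\ip{z}{\gamma}$, some outcome gives $\sqrt d\,\|z\|_2\ge cn$.

\item Take any $u$ indices of $H$ and independent random signs. Then $\mathbb{E}\|z\|_2^2=u$, so some choice gives $\sqrt d\,\|z\|_2\ge\sqrt{ud}$.

\item Here we count vectors in a random spherical cap, a device used for erasure-robust frames in \cite{FM}. Put $L=\min\{d,\log(ek/u)\}$. The events $g_1^2\ge L/2$ and $\sum_{i\ge2}g_i^2\le2d$ are independent. Their probabilities are at least $\frac14e^{-L/2}$ and $\frac12$ respectively, and together they imply $\gamma_1^2\ge L/(5d)$. By rotation invariance, the expected number of $i\in H$ with $\ip{b_i}{\gamma}^2\ge L/(5d)$ is at least
$$
\frac{n}{96}\,e^{-L/2}\ge\frac{n}{96}\sqrt{\frac{u}{en}}\ge u,
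$$
provided $c_0$ is small. Choose an outcome with $u$ such indices, and use the signs of the numbers $\ip{b_i}{\gamma}$. This gives $\sqrt d\,\|z\|_2\ge u\sqrt{L/5}$.
\end{enumerate}
Substituting these choices in (\ref{eq:z}) and adding, we get $j^2\ge cn(wn+\Psi(d))\ge c\,\sigma(d)^2$.

\smallskip
\noindent\textit{Proof of the upper bound}: For a large constant $C_0$, put
$$
j=\big\lceil C_0\big(\sigma(d)+d\log(ek/d)\big)\big\rceil,\qquad n=k+u+j.
$$
Since $d\le d\log(ek/d)\le k$, we have $n\le6C_0k$ and $n/j\le3k/d$. Thus $\log(en/j)\le3\log(ek/d)$, and Lemma \ref{random} applies if $C_0\ge3C_1$. The map $\xi\mapsto h(\xi)$ is injective by (\ref{eq:random}). Let $A$ be an $(n-d)\times n$ matrix whose null space is its range.

We have $\log(en/(k+u))\le n/k$ and, for $u\ge1$, $\log(en/u)\le(n/k)\log(ek/u)$. Hence, for a unit vector $\xi$, the left side of (\ref{eq:nsp}) is at most
$$
C\sqrt{n/k}\,\big(\Psi(d)+wk\big)\le C\sqrt{6C_0}\,\frac{\sigma(d)^2}{k}\le\frac{C\sqrt{6C_0}}{C_0^2}\cdot\frac{j^2}{k},
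$$
where $C$ does not depend on $C_0$. The right side of (\ref{eq:nsp}) is at least $j^2/(192C_0k)$. So (\ref{eq:nsp}) holds when $C_0$ is large, and $A$ has $U_1$. Its surplus is $j+u-d$, and $u\le\sigma(d)$. \qed

\begin{corollary}\label{cor}
Let $0\le u\le k$ and $0\le w\le1$.
\begin{enumerate}
\item If $u+wk\ge1$, then $\ell_1(2)\asymp\sqrt{k(u+wk)}\asymp\sqrt{k\,\ell_0(2)}$. In this case every $m\times n$ matrix with $U_1$ and $n\ge m+2$ has $m\ge k+c\sqrt{k(u+wk)}$.
\item There is a constant $c_2$ such that $\ell_1(d)\asymp\sigma(d)$ whenever $u\ge1$ and $2\le d\le c_2k^{2/3}u^{1/3}/\log^{4/3}(ek)$.
\end{enumerate}
\end{corollary}
\noindent\textit{Proof}: In the first case, $\sigma(2)\asymp\sqrt{k(u+wk)}\ge\sqrt k$, which absorbs the logarithmic term in (\ref{eq:order}). Proposition \ref{zero} gives $\ell_0(2)\asymp u+wk$ and $\ell_1(2)\ge\ell_1(1)\ge1$. Hence $3\ell_1(2)\ge\ell_1(2)+2\ge c\sigma(2)$.

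In the second case, $d\le d\log(ek/d)\le c_2^{3/4}k^{1/2}(ud)^{1/4}\le c_2^{3/4}\sigma(d)$. The claim follows from (\ref{eq:order}) when $c_2$ is small. \qed

\begin{remark}
When $w=1$ and $d=2$, the two surpluses differ only by a constant factor, in agreement with Theorem \ref{mcs}. Their ratio $\sqrt{k/(u+wk)}$, up to constants, grows as the prior information improves and the weight decreases. In particular, no condition implying $U_1$ can be met with $k+O(u+wk)$ rows and $n\ge m+2$ when $1\le u+wk=o(k)$.
\end{remark}

\begin{remark}
The loss comes from serving all $T$ with one matrix. Suppose $u\ge1$, and suppose $T=[k]$ is known when the matrix is designed. By Theorem \ref{mcs}, some $(3u-1)\times(3u+1)$ matrix $B$ recovers all $u$-sparse vectors. Then $\operatorname{diag}(I_k,B)$ gives uniqueness for this $T$ and every $w$, with $d=2$ and a surplus of only $3u-1$.
\end{remark}

\subsection{The sharp constant for $w=0$ and $n=m+2$}
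\begin{theorem}\label{sharp}
Let $w=0$ and $u\ge1$. As $u/k\to0$,
$$
\ell_1(2)=\Big(\frac{2}{\sqrt\pi}+o(1)\Big)\sqrt{uk}.
$$
For a suitable $n$, this asymptotic value is attained by the $(n-2)\times n$ matrix given by
\begin{equation}\label{eq:band}
(Ax)_i=x_i-2\cos(\pi/n)\,x_{i+1}+x_{i+2},\qquad i\in[n-2].
\end{equation}
\end{theorem}
\noindent\textit{Proof}: The surplus is $j+u-2$, where $j=n-k-u$. Since $u=o(\sqrt{uk})$ and $uk\to\infty$, it suffices to estimate the least possible $j$.

\smallskip
\noindent\textit{Construction.} The null vectors of (\ref{eq:band}) are the multiples of the vectors with entries $h_i=\sin(\phi-\pi i/n)$. For these, $S_u(h)\le u$. In increasing order, the distances of the numbers $\phi-\pi i/n$ from $\pi\mathbb{Z}$ are $\pi/n$ times
$$
\alpha,\ 1-\alpha,\ 1+\alpha,\ 2-\alpha,\ 2+\alpha,\ \dots
$$
for some $\alpha\in[0,\frac12]$. The first $j$ terms of this list are at most $j/2$ each, and their sum is at least $(j^2-1)/4$. From $\sin y\ge y(1-y^2/6)$ for $y\ge0$, we get
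$$
R_j(h)\ge\frac{\pi(j^2-1)}{4n}\Big(1-\frac{\pi^2j^2}{24n^2}\Big).
$$
Fix $\epsilon>0$ and take $j=\lceil2(1+\epsilon)\sqrt{uk/\pi}\,\rceil$. Then $n=(1+o(1))k$, and $R_j(h)>u$ once $u/k$ is small. So (\ref{eq:nsp}) holds.

\smallskip
\noindent\textit{Lower bound.} Take a matrix attaining $\ell_1(2)$. By the construction and (\ref{eq:cons}), $u<j=o(n)$. Parametrize a two-dimensional subspace of its null space linearly by $h(\xi)$ with $\xi\in\R^2$. Then
$$
F(\xi)=S_u(h(\xi))/u
$$
is a norm. By Lemma \ref{convex}, we may choose the parameter so that $\|\xi\|_2\le F(\xi)\le\sqrt2\|\xi\|_2$. Write $h_i(\xi)=\det(\xi,v_i)$, and put
$$
F^*(v)=\max_{F(\xi)\le1}|\det(\xi,v)|.
$$
Then $\|v\|_2/\sqrt2\le F^*(v)\le\|v\|_2$. The unit ball of $F^*$ is the polar of that of $F$, turned through a right angle.

Denote the values at $(\cos\phi,\sin\phi)$ by $F(\phi)$, $F^*(\phi)$ and $h(\phi)$. The preceding bounds and the triangle inequality show that $\log F(\phi)$ and $\log F^*(\phi)$ are $\sqrt2$-Lipschitz in $\phi$. Put $\omega(\phi)=1/(F(\phi)F^*(\phi))$, so that $\omega\ge1/\sqrt2$. The two unit balls have areas $\int_0^\pi F^{-2}$ and $\int_0^\pi(F^*)^{-2}$. By the Cauchy--Schwarz inequality and Lemma \ref{convex},
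\begin{equation}\label{eq:santalo}
\int_0^\pi\omega(\phi)\,d\phi\le\pi.
\end{equation}

Fix $\epsilon=\pi/q$, where $q$ is a large integer. Take an $\epsilon$-net of $\{F=1\}$ in the norm $F$, with at most $9/\epsilon^2$ points. For each $v$, some net point $\xi$ has $|\det(\xi,v)|\ge(1-\epsilon)F^*(v)$. At each net point $S_u(h(\xi))=u$, so fewer than $u$ entries exceed $1$ in modulus. Hence all but at most $9u/\epsilon^2=o(n)$ indices satisfy $F^*(v_i)\le1/(1-\epsilon)$. We retain only these. Writing $v_i=\pm r_i(\cos\phi_i,\sin\phi_i)$ with $r_i\ge0$ and $\phi_i\in[0,\pi)$, we have for each retained index
\begin{equation}\label{eq:entry}
|h_i(\phi)|=r_i|\sin(\phi-\phi_i)|\le\frac{|\phi-\phi_i|}{(1-\epsilon)F^*(\phi_i)}.
\end{equation}

Divide $[0,\pi)$ into $q$ intervals of length $\epsilon$. By (\ref{eq:santalo}), one of them, say $Q$, contains the angles of
$$
\nu\ge(1-o(1))\,\frac{n\lambda}{\pi}
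$$
retained indices, where $\lambda=\int_Q\omega\ge\epsilon/\sqrt2$. The mean of $\omega$ on $Q$ is $\lambda/\epsilon$. For these indices and for $\phi\in Q$, inequality (\ref{eq:entry}) and the Lipschitz bounds give
\begin{equation}\label{eq:local}
\frac{|h_i(\phi)|}{F(\phi)}\le(1+C\epsilon)\,\frac{\lambda}{\epsilon}\,|\phi-\phi_i|.
\end{equation}

Relabel these angles as $\phi_1\le\dots\le\phi_\nu$, and put $l=\lceil j/2\rceil=o(\nu)$. For $l\le a\le\nu-l$, let
$$
D_a=\sum_{i=a-l+1}^{a+l}|\phi_i-\phi_a|=\sum_{b=1}^{l}(\phi_{a+b}-\phi_{a+1-b}).
$$
When the $b$-th term on the right is summed over $a$, each gap $\phi_{i+1}-\phi_i$ is counted at most $2b-1$ times. Thus $\sum_aD_a\le l^2\epsilon$, and some $a$ has $D_a\le l^2\epsilon/(\nu-2l+1)$. Applying (\ref{eq:cons}) and (\ref{eq:local}) at $\phi=\phi_a$, we obtain
$$
u<\frac{R_j(h(\phi_a))}{F(\phi_a)}\le(1+C\epsilon)\frac{\lambda l^2}{\nu-2l+1}\le(1+C\epsilon+o(1))\frac{\pi l^2}{n}.
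$$
Since $j\ge2l-1$ and $n\ge k$, it follows that $j\ge2(1-C\epsilon-o(1))\sqrt{uk/\pi}$. As $\epsilon$ can be taken arbitrarily small, the proof is complete. \qed

\subsection{Matrices with a large null space}
The lower bound in (\ref{eq:order}) says nothing once $d$ exceeds $c\sigma(d)$. The surplus nevertheless keeps growing with $d$. To show this, we use the whole null space to create a few large entries, and only two of its dimensions to create the small ones.

\begin{theorem}\label{large}
Let $u\ge1$, $0\le w\le1$ and $\max\{2,u\}\le d\le k$. Then
$$
\ell_1(d)\ge\frac{k^{1/2}(ud)^{1/4}}{24\sqrt{\log(ek/u)}}.
$$
In particular, if $1\le u\le k$, every $m\times n$ matrix with $U_1$ and $n\ge2m$ satisfies
$$
m\ge k+\frac{k^{3/4}u^{1/4}}{24\sqrt{\log(ek/u)}}.
$$
\end{theorem}
\noindent\textit{Proof}: Let an $m\times n$ matrix $A$ with $n=m+d$ have $U_1$. Note that $n\le2m$, since $d\le k\le m$. Let $\Pi$ be the orthogonal projection onto $\ker A$. If $z$ has $u$ entries $\pm1$ with uniformly random positions and signs, and is zero elsewhere, then $\mathbb{E}\|\Pi z\|_2^2=(u/n)\operatorname{tr}\Pi\ge ud/n$. Fix such a $z$ with $\|\Pi z\|_2^2\ge ud/n$. The vector $\Pi z/\|\Pi z\|_2^2$ solves the $m+1$ equations
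$$
Af=0,\qquad\ip{z}{f}=1,
$$
and its 1-norm is at most $\sqrt n/\|\Pi z\|_2\le n/\sqrt{ud}$. Minimizing the 1-norm subject to these equations is a linear program. A basic optimal solution $f$ satisfies
$$
\|f\|_0\le m+1,\qquad\|f\|_1\le2m/\sqrt{ud}.
$$

Choose a set $E$ of $m+2$ indices containing the support of $f$. There is a nonzero $g$ supported in $E$ with $Ag=0$ and $\ip{z}{g}=0$. Normalize it by $S_u(g)=1$. From now on, regard $f$ and $g$ as null vectors of $A_E$, which also has $U_1$, and put $j=m+2-k-u$. For each real $\lambda$ we have $S_u(f-\lambda g)\ge\ip{z}{f-\lambda g}=1$. Hence (\ref{eq:cons}), applied to $A_E$, gives
\begin{equation}\label{eq:line}
u<j,\qquad R_j(g)>1,\qquad R_j(f-\lambda g)>1\quad\text{for all }\lambda\in\R.
\end{equation}
As $m-k=j+u-2\ge j/2$, it suffices to show that
\begin{equation}\label{eq:goal}
144\,j^2\log(ek/u)\ge k\sqrt{ud}.
\end{equation}
This is clear if $j>k/12$, so assume $j\le k/12\le m/12$.

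Put $\beta=4/\sqrt{ud}\le4/u$. At most $m/2$ entries of $f$ exceed $\beta$ in modulus. By (\ref{eq:line}), fewer than $j$ entries of $f$, and fewer than $j$ entries of $g$, have modulus at most $1/j$. Fewer than $u$ entries of $g$ have modulus greater than $1/u$. Therefore at least $m/2-3j\ge m/4$ indices satisfy
$$
1/j<|f_i|\le\beta,\qquad 1/j<|g_i|\le1/u.
$$
Replacing $g$ by $-g$ if necessary, we may assume that $f_i/g_i>0$ for at least $m/8$ of them. For these indices, $\log(f_i/g_i)$ lies in the interval $[\log(u/j),\log(4j/u)]$, whose length is $\rho=2\log(2j/u)$.

Divide this interval into $q=\lfloor m/(8j)\rfloor\ge m/(16j)$ equal parts. One part contains the values of at least $j$ of these indices. Let $\log\lambda$ be its left endpoint. For each such index,
$$
|f_i-\lambda g_i|=|f_i|\Big(1-\frac{\lambda g_i}{f_i}\Big)\le\beta(1-e^{-\rho/q})\le\frac{\beta\rho}{q}.
$$
By (\ref{eq:line}),
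$$
1<R_j(f-\lambda g)\le\frac{j\beta\rho}{q}\le\frac{128\,j^2\log(2j/u)}{m\sqrt{ud}}.
$$
Since $j\le k\le m$, this proves (\ref{eq:goal}). For the last assertion, $n\ge2m$ implies $n-m\ge k$, so the case $d=k$ applies. \qed

\begin{remark}
For $w=0$, $u=1$ and $d=k$, Theorems \ref{order} and \ref{large} place the least surplus between $ck^{3/4}/\sqrt{\log(ek)}$ and $Ck$. We do not know its order. The question concerns the worst conditioned nearly square submatrix of an arbitrary matrix. In this respect it resembles the conjecture of Balan and Wang \cite{BW}, whose Gaussian case is treated in \cite{Shm}.
\end{remark}

\section{Conclusion}
We have bounded how far uniqueness conditions that hold for all prior supports can be improved, as measured by the number of rows. The 0-norm condition of \cite{NSS} is optimal up to rounding when $T$ contains no wrong index. For the 1-norm, if $u\le k$, $u+wk\ge1$ and $n\ge m+2$, every matrix needs a surplus of at least a constant times the geometric mean of $k$ and the 0-norm surplus. The order of the least surplus is determined in the ranges of Corollary \ref{cor}, and its leading constant for $w=0$, $n=m+2$ and $1\le u=o(k)$. The order for larger null spaces, and the leading constant for $0<w<1$, remain open.

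\end{document}
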